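# A QUADRATIC ORACLE LOWER BOUND FOR NONCONVEX NONSMOOTH FUNCTIONS WITH A LOCALLY STRONGLY CONVEX MOREAU ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bundle-type quasi-Newton methods have been extended to lower-$C^2$ functions by treating the Moreau envelope as a strongly convex function. We show that this reduction to the convex case does not preserve oracle complexity. Consider weakly convex functions on $\mathbb R^n$ whose envelope is strongly convex, with condition number $\kappa$, on a known ball containing a global minimizer. The oracle returns the value and one subgradient. For $n\ge3$ and $\kappa\ge Cn^6$, with $C$ an absolute constant, the optimal worst-case number of calls is $\Theta(n^2\ln\kappa\,\ln(1/\varepsilon))$ as the accuracy $\varepsilon$ tends to zero. The convex functions in the class need only $O(n\ln(1/\varepsilon))$ calls, whatever $\kappa$ is. The lower bound applies to randomized methods and holds on one function for all small $\varepsilon$. For each prescribed $\varepsilon\le1/\kappa$, it also holds on functions whose envelope has a semismooth gradient. The upper bound is attained by a deterministic bundle method that knows $\kappa$ and computes centers of gravity.

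**Key words:** *nonconvex nonsmooth optimization, bundle method, Moreau envelope, variational convexity, oracle complexity*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05, 49J52*

## 1 Introduction

This paper concerns the number of oracle calls needed to solve

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is weakly convex, that is, convex after the addition of a multiple of $\|\cdot\|^2$. A call returns $f(x)$ and one subgradient at a chosen point $x$.

For convex $f$ the answer is classical. The center-of-gravity method reaches accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon))$ calls, and Nemirovski and Yudin [18] proved that this order is optimal. Faster rates in terms of serious steps were obtained in [8, 17] by applying quasi-Newton updates to the Moreau envelope

$$e_Rf(x):=\min_y\Big\{f(y)+\frac R2\|y-x\|^2\Big\}.$$

For nonconvex $f$, Hare and Sagastizábal [13] approximate proximal points by cutting planes of a local convexification. Tang, Chen, Jian and Liu [21] combine that method with the quasi-Newton procedure of [8]. They state a superlinear rate for the serious steps under several hypotheses, including semismoothness of $G:=\nabla e_Rf$ at the solution. Their argument rests on strong monotonicity of $G$, after which it follows the convex case.

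There is theoretical support for such a reduction. Khanh, Mordukhovich and Phat [15] identified local strong convexity of the envelope with Rockafellar's variational strong convexity [20]. For weakly convex functions, the latter is equivalent to tilt stability of the minimizer [15, 19]. An exact proximal method started near such a minimizer behaves as it would on a strongly convex function. This raises the question of whether a better bundle method could also match the convex complexity once null steps are counted.

Existing results do not answer this question. Linear rates for serious steps under error bounds are given in [1]. Superlinear rates in oracle calls are known under further assumptions, such as sharpness with a known optimal value [7], or max-type structure with higher derivatives [10]. The lower bound of Li and Pan [16] for weakly convex functions concerns approximate stationarity, in a dimension that grows with $1/\varepsilon$. To our knowledge, when the dimension is fixed and the envelope is locally strongly convex, no lower bound beyond the convex one was available.

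We show that the answer is negative. Let $\kappa$ be the ratio of the convexification parameter to the strong convexity modulus of the envelope on a known ball containing a global minimizer. For $n\ge3$ and $\kappa\ge C\ln^5n$, every randomized method needs, on some such function,

$$\Omega\Big(n^2\ln\Big(1+\frac{\kappa^{1/5}}n\Big)\ln\frac1\varepsilon\Big)$$

calls for all small $\varepsilon$ (Theorem 4.3). For $\kappa\ge Cn^6$ this is $\Omega(n^2\ln\kappa\ln(1/\varepsilon))$, and a two-level bundle method attains it (Theorem 5.2). In this range the costs of the outer and inner loops must multiply. If the function may depend on $\varepsilon$, the lower bound also holds with $G$ semismooth everywhere. Only oracle calls are counted, and the absolute constants are large.

Section 2 defines the function class. The hard functions are constructed in Section 3 and analyzed in Section 4. Section 5 gives the matching method, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the Euclidean distance and $\mathbb B$ for the closed unit ball.

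## 2 Preliminaries

We normalize the convexification parameter to $1$ and take $R=2$. Put

$$f_x(y):=f(y)+\|y-x\|^2,\qquad p(x):=\operatorname*{argmin}_y f_x(y),\qquad G(x):=2(x-p(x)).$$

**Lemma 2.1.** *Let $f+\frac12\|\cdot\|^2$ be finite and convex on $\mathbb R^n$, and let $x^*$ be a global minimizer of $f$.*

(1) *$g\in\partial f(y)$ if and only if $f(y')\ge f(y)+\langle g,y'-y\rangle-\frac12\|y'-y\|^2$ for all $y'$.*

(2) *$f_x$ is $1$-strongly convex, $G=\nabla e_2f$ is Lipschitz continuous, and $G(x)\in\partial f(p(x))$.*

(3) *$\|p(x)-x\|\le\|x^*-x\|$. In particular $G(x^*)=0$.*

*Proof.* Item (1) is the subgradient inequality for $f+\frac12\|\cdot\|^2$. Item (2) follows from the optimality condition for $p(x)$ and the identity $e_2f(x)=\|x\|^2-(f+\|\cdot\|^2)^*(2x)$, where the conjugated function is strongly convex. Item (3) follows from $f_x(p(x))\le f_x(x^*)$. □

**Definition 2.2.** For $\kappa\ge2$, the class $\mathcal F(n,\kappa)$ consists of the functions $f:\mathbb R^n\to\mathbb R$ such that

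(a) $f+\frac12\|\cdot\|^2$ is convex;

(b) $f$ has a global minimizer $x^*\in\mathbb B$;

(c) $\langle G(x)-G(x'),x-x'\rangle\ge\kappa^{-1}\|x-x'\|^2$ for all $x,x'\in\mathbb B$.

**Definition 2.3.** An *oracle* for $f$ is a map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$. A *method* chooses each query point as a measurable function of the earlier answers and a random seed. We denote by $T_\varepsilon$ the index of the first query within distance $\varepsilon$ of $x^*$, with $T_\varepsilon=\infty$ if there is none.

**Remark 2.4.** (a) A convexification parameter $\eta$ and a ball $x^0+D\mathbb B$ are reduced to this normalization by passing to $f(x^0+D\,\cdot)/(\eta D^2)$.

(b) In the proof of [21, Theorem 5.5], strong monotonicity of $G$ on a level set is inferred from the convexification parameter exceeding its threshold. This inference fails in general: $(x^2-1)^2$ has three stationary points in one level set, and each is a zero of $G$. We therefore take the property as an assumption.

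We use two classical inequalities.

**Lemma 2.5.** (1) (Grünbaum [12]) *A closed half-space whose boundary contains the center of gravity of a convex body contains at most the fraction $1-\exp(-1)<\exp(-1/3)$ of its volume.*

(2) (Hoeffding [14]) *Let $E_1,\dots,E_k$ be events adapted to a filtration, each having conditional probability at least $1/2$ given the past. The probability that at most $k/4$ of them occur is at most $\exp(-k/8)$.*

## 3 Construction of the Hard Functions

The variables are split as $(u,v)\in\mathbb R^N\times\mathbb R^m$. We start from a hard strongly convex function $\phi(u)$. Over each small cube in $u$-space we cover $\phi$ by independent hard convex functions of the coordinates of $v$. A method must minimize these before it sees $\phi$ there. Concave quadratic terms confine each covering function to its cube, and they are the only source of nonconvexity.

Both convex ingredients are variants of the nested construction in [18]. Placing separate convex instances over different values of $u$ is also the idea behind mixed-integer lower bounds [2].

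Fix integers $N\ge1$, $2N\le m\le4^N$ and $L\ge64$, and set

$$\mu:=\frac1{16N},\quad\theta:=16^{-2L},\quad h:=\frac\theta N,\quad\beta:=\frac h{4N},\quad S:=32\cdot16^L,\quad H:=\frac{2S}{\beta^2}=2^{10+20L}N^4.$$

### 3.1 The convex part

Let $Z:=\{-1+(2a-1)/(2N):a=1,\dots,2N\}$, a grid of spacing $1/N$. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $Z^N$. Put $r_l:=16^{-l}$, $c_0:=0$, $c_{l+1}:=c_l+r_l\zeta_l$ and $u^*:=c_\infty:=\lim c_l$. Then

$$\|c_{l'}-c_l\|_\infty\le\tfrac{16}{15}r_l\qquad(l\le l'\le\infty). \tag{3.1}$$

Define

$$\phi_l(u):=r_l\|u-c_{l+1}\|_\infty-\frac{r_l^2}8+\frac\mu2\|u-c_l\|^2,\qquad\phi:=\sup_{l\ge0}\phi_l.$$

We call $l$ the *level*.

**Lemma 3.1.** (1) *$\phi$ is finite and $\mu$-strongly convex, $\phi(u)\ge\frac\mu2\|u-u^*\|^2$, and $\phi(u^*)=0$.*

(2) *If $\|u-c_{l+1}\|_\infty\ge r_l/4$, then $\phi_{l'}(u)\le\phi_l(u)$ for all $l'>l$.*

(3) *If $\|u-c_l\|_\infty\le5r_l$, then $\phi_{l'}(u)\le8r_l^2$ for all $l'\ge l$.*

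*Proof.* (1) The functions $\phi_l$ are $\mu$-strongly convex and converge pointwise to $\frac\mu2\|\cdot-u^*\|^2$. By (3.1),

$$\phi_l(u^*)\le r_l^2\big[\tfrac1{15}-\tfrac18+\tfrac1{32}(\tfrac{16}{15})^2\big]<0.$$

(2) Write $\|u-c_{l+1}\|_\infty=ar_l$. By (3.1), both $\|u-c_{l'}\|_\infty$ and $\|u-c_{l'+1}\|_\infty$ are at most $(a+\frac1{15})r_l$. Moreover,

$$\|u-c_{l'}\|^2-\|u-c_l\|^2\le2\langle c_l-c_{l'},u-c_{l'}\rangle\le\tfrac{32}{15}N(a+\tfrac1{15})r_l^2.$$

Hence $\phi_{l'}(u)-\phi_l(u)\le r_l^2[(\frac1{16}+\frac1{15})(a+\frac1{15})-a+\frac18]$, which is negative for $a\ge\frac14$.

(3) Here $\|u-c_{l'}\|_\infty\le6.1\,r_l$ for all $l'\ge l$, and $6.1+6.1^2/32<8$. □

We group the levels into *stages* of length $2L$. For $k\ge0$ put

$$\varrho_k:=\theta^k=r_{2Lk},\qquad b_k:=c_{2Lk},\qquad U_k(a):=\{u:\|u-b_k\|_\infty\le a\varrho_k\}.$$

By (3.1), $u^*\in U_{k+1}(7)\subset U_k(2)$. For $k\ge1$ let $\phi^{<k}:=\max_{l<2Lk}\phi_l$. Lemma 3.1(2) gives

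$$\phi=\phi^{<k}\quad\text{on the open set }\mathbb R^N\setminus U_k(4). \tag{3.2}$$

### 3.2 The covering functions

For $k\ge0$ and $i\in\{1,\dots,m\}$, partition $\mathbb R^N$ into the translates by $h\varrho_k\mathbb Z^N$ of the cube

$$b_k+h\varrho_k\Big(\frac i{2N}(1,\dots,1)+[0,1)^N\Big).$$

Diagonally shifted grids of this kind are a standard device; see [6]. The cubes that meet $U_k(4)$ are the *$(k,i)$-cells*. Cells with different $i$ are regarded as distinct, and all cells of stage $k$ lie in $U_k(5)$. The *core* $Q^\circ$ of a cell $Q$ is the concentric closed cube of side $(h-2\beta)\varrho_k$. A cell of stage $k$ is *kept* if it does not meet $U_{k+1}(6)$.

Each cell receives its own uniform random signs $\xi_1,\dots,\xi_L\in\{\pm1\}$, independently of all other data. For that cell, put $t_0:=0$, $t_j:=t_{j-1}+4^{-j}\xi_j$ and

$$w_j(t):=S4^{-j}\big(|t-t_j|-\tfrac124^{-j}\big),\qquad j=1,\dots,L.$$

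The *walls* of a $(k,i)$-cell $Q$ and the *base* of stage $k$ are, respectively,

$$W_{Q,j}(u,v):=\varrho_k^2\,w_j(v_i/\varrho_k^2)-H\operatorname{dist}^2(u,Q^\circ),$$

$$V_k(u,v):=S(\|v\|_\infty-\varrho_k^2)-H\operatorname{dist}^2(u,U_k(5)).$$

Let $F(u,v)$ be the supremum of $\phi(u)$, all bases, and all walls of kept cells.

**Lemma 3.2.** (1) *Each $u\in U_k(4)$ lies in the cores of at least $m/4$ cells of stage $k$, kept or not.*

(2) *If $Q$ is a cell of stage $k$ and $u\notin Q$, then $W_{Q,j}(u,v)\le V_k(u,v)-\frac S2\varrho_k^2$ for all $j$ and $v$.*

(3) *If $u\notin U_{k+1}(6)$, then every base and wall of a stage $k'>k$ is at most $V_k(u,v)-\frac S2\varrho_k^2$ at $(u,v)$.*

(4) *For each $u$ there is $v$ with $\|v\|_\infty\le1$ at which all bases and all walls of kept cells are nonpositive. For $u=u^*$ one may take $v=0$.*

*Proof.* (1) The point $u$ misses the core of its $(k,i)$-cell only if some coordinate of $(u-b_k)/(h\varrho_k)$ is at distance less than $1/(4N)$ from $\mathbb Z+i/(2N)$. Each coordinate excludes at most one residue of $i$ modulo $2N$. At least $N\lfloor m/(2N)\rfloor\ge m/4$ indices remain.

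(2), (3) Take $A=Q^\circ$ in case (2) and $A=U_{k+1}(5)$ in case (3). Since $w_j(t)\le\frac S4(|t|+\frac13)$, the function in question is at most

$$S\|v\|_\infty+\tfrac S{12}\varrho_k^2-H\operatorname{dist}^2(u,A).$$

In both cases $\operatorname{dist}(u,A)\ge\beta\varrho_k$ and $A+\beta\varrho_k\mathbb B\subset U_k(5)$. Therefore $\operatorname{dist}(u,A)\ge\operatorname{dist}(u,U_k(5))+\beta\varrho_k$. Square this inequality and use $H\beta^2=2S$.

(4) Let $u\ne u^*$, and let $k\ge0$ be the least index with $u\notin U_{k+1}(6)$. Put $v_i:=\varrho_k^2t_L$, using the signs of the $(k,i)$-cell containing $u$, and put $v_i:=0$ if there is no such cell. Then $\|v\|_\infty\le\varrho_k^2/3$, so $V_0,\dots,V_k$ are nonpositive at $(u,v)$. Item (3) covers the later stages.

No kept cell of an earlier stage contains $u$. By (2), it therefore remains to consider the cells of stage $k$ containing $u$. For these, $|t_L-t_j|\le4^{-j}/3$ gives $w_j(t_L)\le0$.

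Finally, $u^*$ lies in no kept cell and $V_k(u^*,0)<0$ for all $k$, so (2) settles this case. □

Each base or wall is the maximum of finitely many *pieces* of the form

$$P(u,v)=a_Pv_i+\psi_P(u),\qquad|a_P|\ge1,\quad\psi_P\in C^1,\quad\psi_P+H\|\cdot\|^2\text{ convex}. \tag{3.3}$$

The last property holds because $\|u\|^2-\operatorname{dist}^2(u,A)=\sup_{a\in A}(2\langle u,a\rangle-\|a\|^2)$. Also $F\le\max\{\phi,\,S\|v\|_\infty+S\}$. Thus $F+H\|u\|^2$ is finite and convex. By Lemma 3.2(4), $\min_vF(u,v)=\phi(u)$ and $F(u^*,0)=0$.

We now fix an oracle for $F$. Order the bases and walls by stage, and within each stage in a fixed nonrandom way, identifying cells by their position relative to $b_k$. Order the pieces of each base or wall in a fixed way as well.

If $F(u,v)=\phi(u)$, the oracle returns $(\phi'(u),0)$, where $\phi'(u)$ is the subgradient of least norm. Otherwise it takes the first base or wall that attains $F(u,v)$ and returns the gradient of its first active piece. For $u\ne u^*$ the supremum is attained by Lemma 3.2(3). At $u=u^*$ the oracle returns the least-norm subgradient of $F$.

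### 3.3 Strong convexity of the envelope

Put $\sigma:=\mu/(4H)$ and $\Lambda:=336\sqrt m\,NH^2/\mu$. For $x=(y,z)\in\mathbb R^N\times\mathbb R^m$ define

$$f(y,z):=\frac{F(2\sqrt N\,y,\ \Lambda z)}{8NH}+\frac\sigma2\|z\|^2, \tag{3.4}$$

with the oracle obtained from that of $F$ by the chain rule.

**Proposition 3.3.** *For every outcome of the random data, $f\in\mathcal F(N+m,\,2^{17+20L}N^5)$. Its level sets are bounded, and its only stationary point is $x^*=(u^*/(2\sqrt N),0)$.*

*Proof.* Convexity of $F+H\|u\|^2$ gives Definition 2.2(a). By Lemma 3.1(1), $f(x)\ge\frac\sigma2\|x-x^*\|^2$. Since $f(x^*)=0$ and $\|x^*\|\le8/15$, property (b) holds and the level sets are bounded.

Let $g\in\mathbb R^m$ satisfy $\|g\|_1\le\mu/(6H)$. We claim that

$$\Phi_g(u):=\inf_v\{F(u,v)-\langle g,v\rangle\}$$

is $\frac\mu2$-strongly convex. For $t\ge\phi(u)$, the set $\{v:F(u,v)\le t\}$ is a box by (3.3). It is nonempty by Lemma 3.2(4), and bounded because $F\ge V_0$. If $g_i\ne0$, the minimum of $-g_iv_i$ on this box is $\sup_P(g_i/a_P)(\psi_P(u)-t)$, where $P$ ranges over the pieces of $F$ in the variable $v_i$ with $a_Pg_i>0$. Consequently

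$$\Phi_g(u)=\inf_{t\ge\phi(u)}\ \sup_{(P_i)}\Big\{(1-\lambda)t+\sum_{g_i\ne0}\lambda_i\psi_{P_i}(u)\Big\},$$

where $\lambda_i:=g_i/a_{P_i}>0$ and $\lambda:=\sum\lambda_i\le\|g\|_1<1$. Each expression in braces increases with $t$, so the infimum is attained at $t=\phi(u)$ and is finite. With this value of $t$, each expression is strongly convex in $u$ with modulus $(1-\lambda)\mu-2H\lambda\ge\mu-3H\lambda\ge\mu/2$. This proves the claim.

Now suppose $(\alpha,g)\in\partial F(\bar u,\bar v)$ with $g$ as above. Then

$$F(u,v)\ge F(\bar u,\bar v)+\langle\alpha,u-\bar u\rangle+\langle g,v-\bar v\rangle-H\|u-\bar u\|^2.$$

It follows that $\Phi_g(\bar u)=F(\bar u,\bar v)-\langle g,\bar v\rangle$ and $\Phi_g(u)\ge\Phi_g(\bar u)+\langle\alpha,u-\bar u\rangle-H\|u-\bar u\|^2$. As $\Phi_g$ is convex, $\alpha\in\partial\Phi_g(\bar u)$. The claim and the inequality $F(u,v)\ge\Phi_g(u)+\langle g,v\rangle$ then give

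$$F(u,v)\ge F(\bar u,\bar v)+\langle\alpha,u-\bar u\rangle+\langle g,v-\bar v\rangle+\tfrac\mu4\|u-\bar u\|^2.$$

A subgradient $q=(q_y,q_z)$ of $f$ at $\bar x=(\bar y,\bar z)$ corresponds to $g=8NH(q_z-\sigma\bar z)/\Lambda$. By the choice of $\Lambda$, whenever $\|q\|+\|\bar z\|\le7$ we obtain

$$f(x')\ge f(\bar x)+\langle q,x'-\bar x\rangle+\tfrac\sigma2\|x'-\bar x\|^2\quad\text{for all }x'. \tag{3.5}$$

For $x\in\mathbb B$, Lemma 2.1(3) gives $\|G(x)\|\le4$ and $\|p(x)\|\le3$. So (3.5) applies to $\bar x=p(x)$ and $q=G(x)$. Writing $\Delta$ for differences between two points of $\mathbb B$, we get $\langle\Delta G,\Delta p\rangle\ge\sigma\|\Delta p\|^2$. Since $\Delta x=\Delta p+\frac12\Delta G$,

$$\langle\Delta G,\Delta x\rangle\ge\sigma\|\Delta p\|^2+\tfrac12\|\Delta G\|^2\ge\tfrac\sigma2\|\Delta x\|^2.$$

This is property (c), because $2/\sigma=2^{17+20L}N^5$.

Finally, if $0\in\partial f(\bar y,\bar z)$, then $\bar z$ minimizes the convex function $f(\bar y,\cdot)$. Comparison with $v/\Lambda$, for $v$ from Lemma 3.2(4), shows that $\|\bar z\|\le1$. Then (3.5) forces $(\bar y,\bar z)=x^*$. □

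**Remark 3.4.** Take the supremum of the right-hand sides of (3.5) over $\bar x=p(x)$, $q=G(x)$, $x\in\mathbb B$. The result is a strongly convex function with the same proximal mapping and envelope as $f$ on $\mathbb B$. Exact proximal steps from points of $\mathbb B$ therefore cannot distinguish $f$ from a convex function.

## 4 Complexity Analysis

The transformation (3.4) is nonrandom, so a method for $f$ is also a method for $F$. After conditioning on its seed, we may assume that it is deterministic.

### 4.1 The cost of one stage

Fix $k\ge1$, and put $l_0:=2Lk$ and $l_1:=l_0+L$. We first show that $\phi$ remains hard when it is revealed a whole cube at a time. Oracles that reveal a neighborhood were studied in high dimension in [5].

A *probe* at $u$ returns the restriction of $\phi$ to $\{u':\|u'-u\|_\infty<h\varrho_k\}$. We say that $u$, or a probe at $u$, *passes level $l$* if $\|u-c_{l+1}\|_\infty<r_l/2$. A probe is *deep* if it passes level $l_1-1$. We use three facts.

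(P1) Passing level $l\ge1$ implies passing level $l-1$, since $\frac32r_l<\frac12r_{l-1}$.

(P2) Given $\zeta_0,\dots,\zeta_{l-1}$, a fixed point passes level $l$ with probability at most $2^{-N}$. Indeed, an open interval of length $1$ contains at most $N$ points of $Z$.

(P3) If $l<l_1$ and a probe does not pass level $l$, its answer is determined by $\zeta_0,\dots,\zeta_l$. This follows from Lemma 3.1(2), since $h\varrho_k/r_l\le16^{-L}/N\le1/4$.

**Lemma 4.1.** *Condition on $\zeta_0,\dots,\zeta_{l_0-1}$. For any deterministic adaptive strategy of probing, the probability that some deep probe is preceded by fewer than $NL/128$ probes is at most $\exp(-L/8)$.*

*Proof.* Let $J:=\max\{1,\lfloor N/16\rfloor\}\ge N/32$. For $l_0\le l<l_1$, call a probe an *$l$-probe* if it passes level $l-1$. Let $E_l$ be the event that none of the first $J$ $l$-probes, as far as they exist, passes level $l$. By (P3), $E_l$ is determined by $\zeta_0,\dots,\zeta_l$. We claim that

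$$\Pr(E_l\mid\zeta_0,\dots,\zeta_{l-1})\ge\tfrac12. \tag{4.1}$$

Under this conditioning, all probes other than $l$-probes have known answers. If $N<16$, then $J=1$ and (4.1) follows from (P2).

Let $N\ge16$. We simulate the $l$-probes, up to the first that passes level $l$, by *tests* of the form "is $\zeta_{l,j}=s$?", where $1\le j\le N$ and $s\in Z$. Coordinate $j$ is *found* once a test on it succeeds. Let $\nu_j$ count the failed tests on it. A new test on an unfound coordinate succeeds with conditional probability $1/(2N-\nu_j)$.

For an $l$-probe at $u$, put $a:=(u-c_l)/r_l$ and $\delta:=h\varrho_k/r_l\le1/(2N)$. Scan the pairs $(j,s)$ in decreasing order of $|a_j-s|$. Test each pair unless it was tested before or $j$ is already found. The first scanned pair with $\zeta_{l,j}=s$ gives $D:=\|a-\zeta_l\|_\infty$, and reaching it takes at most $2N$ tests in expectation. Continue through the remaining pairs with $|a_j-s|>D-2\delta$. There are at most two of these for each $j$.

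All coordinates with $|a_j-\zeta_{l,j}|>D-2\delta$ are now found, and they determine $\|\cdot-\zeta_l\|_\infty$ on the open cube of radius $\delta$ about $a$. If $D\ge1/2$, this determines the answer to the probe by Lemma 3.1(2). Thus each $l$-probe costs at most $4N$ tests in expectation.

Put $\pi_j:=1$ if $j$ is found, and $\pi_j:=\min\{1,\nu_j/N\}$ otherwise. A test changes $\pi_j$ only if $\nu_j<N$, and then it raises $\pi_j$ by at most $2/N$ in conditional expectation. After at most $J$ $l$-probes, therefore, $\mathbb E\sum_j\pi_j\le8J\le N/2$.

If one of these probes passes level $l$, then $D<1/2$. Its scan has then covered all pairs with $|a_j-s|\ge1/2$, and there are at least $N$ of these for each $j$. In that case $\sum_j\pi_j=N$. Markov's inequality proves (4.1).

On $E_l$, any deep probe is preceded by at least $J$ probes that pass level $l-1$ but not level $l$. By (P1), these sets of probes are disjoint for different $l$. Since $JL/4\ge NL/128$, Lemma 2.5(2) completes the proof. □

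Let $\mathcal D_k$ be the $\sigma$-field generated by $\zeta_l$ for $l<2Lk$ and by the signs of the stages before $k$. Let $\tau_k$ be the index of the first query with $u\in U_k(7)$. By (3.2) and Lemma 3.2(3), the answers at points with $u\notin U_k(7)$ are determined by $\mathcal D_k$. Hence so are $\tau_k$ and the first $\tau_k$ query points.

The next proof reads random signs only when they are needed, as in the string-guessing argument of Braun, Guzmán and Pokutta [4].

**Lemma 4.2.** *Let $T_0:=\lfloor2^{-13}mNL^2\rfloor\ge2^{-14}mNL^2$. For every $k\ge1$,*

$$\Pr(\tau_{k+1}\ge\tau_k+T_0\mid\mathcal D_k)\ge\tfrac12.$$

*Proof.* Condition on $\mathcal D_k$. We may assume $\tau_k<\infty$. Obtain $\hat F$ from $F$ by deleting the bases and walls of the stages after $k$ and including the walls of *all* cells of stage $k$. Equip $\hat F$ with the same oracle rule, applied now at every point.

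The cells of stage $k$ that are not kept lie in $U_{k+1}(7)$, because $h\varrho_k\le\varrho_{k+1}$. By Lemma 3.2(2) and (3), the two oracles agree whenever $u\notin U_{k+1}(7)$. It therefore suffices to run the method on $\hat F$ and bound the probability that one of the queries $\tau_k,\dots,\tau_k+T_0-1$ has $u\in U_{k+1}(7)$. We simulate these queries by reading signs of stage $k$ and making probes.

*Evaluation of the bases and walls.* At any time, an initial segment $\xi_1,\dots,\xi_{j-1}$ of the signs of each cell of stage $k$ has been read. The cell is *finished* if all $L$ signs have been read. For an unfinished cell we know

$$\bar w_j(t):=S4^{-j}\big(|t-t_{j-1}|+\tfrac124^{-j}\big)\ge16.$$

For each $t$ we have $w_j(t)\le\bar w_j(t)$, with equality for at least one value of $\xi_j$. Moreover,

$$\bar w_{j+1}(t)\le\tfrac14S4^{-j}\big(|t-t_{j-1}|+\tfrac984^{-j}\big)<\bar w_j(t),$$

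so $w_{j'}<\bar w_j$ for all $j'>j$.

Given a query $(u,v)$, list in the fixed order the values of all known bases and walls. For each unfinished cell, insert in the position of its next wall the *provisional* value obtained by replacing $w_j$ with $\bar w_j$. If the first maximal entry is provisional, read the corresponding sign, update the list and repeat.

With conditional probability at least $1/2$, the wall just read equals its provisional value, and the loop ends. Hence the $T_0$ queries read at most $2T_0$ signs in expectation. When the loop ends, the first maximal entry is the first maximal base or wall of $\hat F$. Denote its value by $F_0$.

*Comparison with $\phi$.* There are three cases.

- If $u\notin U_k(4)$, then $\phi$ is known near $u$ by (3.2).
- If $u\in U_k(4)$ lies in the core of an unfinished cell, then $F_0\ge16\varrho_k^2$. By Lemma 3.1(3), $\phi_l\le8\varrho_k^2$ on $U_k(5)$ for $l\ge l_0$. If $\phi^{<k}(u)<F_0$, then $\phi(u)<F_0$. Otherwise $\phi=\phi^{<k}$ near $u$. Either way the answer is known.
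- In the remaining case we probe at $u$, unless $u$ lies in the cube of an earlier probe. Then $\phi$ is known near $u$.

The centers of two probes are at $\ell_\infty$-distance at least $h\varrho_k$, so they share no cell. By Lemma 3.2(1), each center lies in at least $m/4$ finished cells, each of which took $L$ readings. The expected number of probes is therefore at most $8T_0/(mL)$.

*Conclusion.* Stop the simulation at the first deep probe, if there is one. Given the signs of stage $k$, the simulation is a deterministic strategy of probing. By Lemma 4.1 and Markov's inequality, a deep probe occurs with probability at most

$$\exp(-L/8)+\frac{8T_0}{mL}\cdot\frac{128}{NL}\le\exp(-8)+\frac18.$$

By (P3), the query points of the stopped simulation do not depend on $\zeta_l$ for $l\ge l_1$. A point of $U_{k+1}(7)$ passes level $l_1+L-1$, and hence all the levels $l_1,\dots,l_1+L-1$. By (P2), the probability that one of these query points has $u\in U_{k+1}(7)$ is at most $T_02^{-NL}$. This is at most $2^{-13}$, since $mN\le2^{3N}$, $L^2\le2^{L/2}$ and $L\ge64$. The sum of the two probabilities is less than $1/2$. □

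### 4.2 The lower bound

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and $\kappa\ge C\ln^5n$. There is a random function $f\in\mathcal F(n,\kappa)$, with an oracle, such that the following statements hold for every randomized method.*

(1) *For each $\varepsilon\in(0,1/\kappa]$, with probability at least $1-\varepsilon^{1/(16\ln\kappa)}$,*

$$T_\varepsilon\ge c\,n^2\ln\Big(1+\frac{\kappa^{1/5}}n\Big)\ln\frac1\varepsilon. \tag{4.2}$$

(2) *With probability one, (4.2) holds for all sufficiently small $\varepsilon$.*

(3) *For each fixed $\varepsilon\in(0,1/\kappa]$, the conclusion of (1) also holds for a random function in $\mathcal F(n,\kappa)$, depending on $\varepsilon$, for which $G$ is semismooth everywhere.*

*Proof.* Put $C_0:=2^{17+20\cdot64}$ and $C:=32C_0$. Choose

$$N:=\min\{\lfloor n/3\rfloor,\lfloor(\kappa/C_0)^{1/5}\rfloor\},\qquad m:=n-N,$$

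and let $L$ be the largest integer with $2^{17+20L}N^5\le\kappa$. Then $N\ge1$, $L\ge64$ and $m\ge2n/3\ge2N$.

If $N=\lfloor n/3\rfloor$, then $m\le2N+2\le4^N$ and $N\ge n/5$. The maximality of $L$ also gives $\kappa^{1/5}/n\le2^{5L}$. Otherwise $N\ge\frac12(\kappa/C_0)^{1/5}\ge\ln n$, so again $m\le4^N$. In both cases, using $\ln(1+s)\le s$ in the second,

$$mNL\ge c'n^2\ln(1+\kappa^{1/5}/n) \tag{4.3}$$

for an absolute constant $c'>0$. Let $f$ be given by (3.4). It belongs to $\mathcal F(n,\kappa)$ by Proposition 3.3.

The event in Lemma 4.2 is $\mathcal D_{k+1}$-measurable, so Lemma 2.5(2) yields

$$\Pr(\tau_{k+1}\le kT_0/4)\le\exp(-k/8)\qquad(k\ge1). \tag{4.4}$$

Given $\varepsilon\le1/\kappa$, take $k:=\lceil\ln(1/\varepsilon)/(5\ln(1/\theta))\rceil$. Since $\sqrt N\theta^{-2}\le\kappa^{4/5}\le\varepsilon^{-4/5}$, we have $\varrho_{k+1}\ge\varepsilon^{1/5}\theta^2\ge\sqrt N\varepsilon$. A query within $\varepsilon$ of $x^*$ thus satisfies $\|u-u^*\|_\infty\le2\varrho_{k+1}$, and so $u\in U_{k+1}(7)$. Hence $T_\varepsilon\ge\tau_{k+1}$.

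From $\ln(1/\theta)=8L\ln2\le\frac25\ln\kappa$ we obtain

$$kT_0/4\ge2^{-21}mNL\ln(1/\varepsilon),\qquad\exp(-k/8)\le\varepsilon^{1/(16\ln\kappa)}.$$

Together with (4.3) and (4.4), this proves (1). Item (2) follows from (4.4) and the Borel–Cantelli lemma.

For (3), keep the same $k$. Delete the bases and walls of the stages after $k$, and replace $\phi$ by $\max\{\phi^{<k+1},\frac\mu2\|\cdot-u^*\|^2\}$. This function is $\mu$-strongly convex with minimum $0$ at $u^*$. The base $V_0$ is still present, and (3.3) and Lemma 3.2(4) remain valid. So the proof of Proposition 3.3 applies unchanged.

By (3.2) and Lemma 3.2(3), the oracle is unchanged for $u\notin U_{k+1}(7)$, so $\tau_{k+1}$ is unchanged. The new function is semialgebraic. Thus $G$ is semialgebraic and Lipschitz continuous, and every such mapping is semismooth [3]. □

## 5 Optimal Convergence Rate

We now give a method that attains the lower bound for large $\kappa$. Nested schemes with a cutting-plane outer loop are familiar from convex min-min and saddle-point problems [9, 11]. Solving each proximal subproblem from scratch would produce a factor $\ln^2(1/\varepsilon)$. To avoid it, we keep one bundle throughout and recenter it, as in the redistributed method [13].

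For a bundle $\{(y^i,f(y^i),g^i)\}$ and a prox-center $x$, define

$$\check f_x(y):=\max_i\Big\{f(y^i)+\langle g^i,y-y^i\rangle-\tfrac12\|y-y^i\|^2\Big\}+\|y-x\|^2,\qquad\bar f_x:=\min_if_x(y^i).$$

The model $\check f_x$ is $1$-strongly convex, lies below $f_x$, and equals $f_x$ at the bundle points. We call $\bar f_x-\min\check f_x$ the *gap*.

**Algorithm 1: Two-level center-of-gravity bundle method**

**Step 0.** (Initialization) Call the oracle at $0$ and start the bundle with the answer. Set $\bar x:=0$ and $r:=1$.

**Step 1.** (New round) Set $\gamma:=r/(16\kappa^3)$, $\delta:=\gamma^2/8$ and $X:=\mathbb B\cap(\bar x+r\mathbb B)$.

**Step 2.** (Prox-center) Let $x$ be the center of gravity of $X$.

**Step 3.** (Null steps) While the gap exceeds $\delta$, compute the center of gravity $(\bar y,\bar t)$ of $K:=\{(y,t):\check f_x(y)\le t\le\bar f_x\}$, call the oracle at $\bar y$, and add the answer to the bundle.

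**Step 4.** (Outer cut) Let $p^a$ be a bundle point attaining $\bar f_x$, and put $G^a:=2(x-p^a)$. If $\|G^a\|>8\kappa\gamma$, replace $X$ by $\{y\in X:\langle G^a,y-x\rangle\le0\}$ and go to Step 2.

**Step 5.** (End of round) Call the oracle at $x$ without storing the answer. Set $\bar x:=x$ and $r:=r/\kappa$, and go to Step 1.

Let $f\in\mathcal F(n,\kappa)$, and let $M$ be $10$ plus the Lipschitz constant of $f$ on $4\mathbb B$. For $x\in\mathbb B$, the function $f_x$ is $M$-Lipschitz on $4\mathbb B$ and $\|p(x)\|\le3$. For $\delta\le1$ and any bundle, therefore,

$$Y:=\{y:\check f_x(y)\le\bar f_x+\delta\}\supset p(x)+(\delta/M)\mathbb B. \tag{5.1}$$

A single execution of Step 3 may be long. The next lemma charges its length to the decrease in the volume of $Y$.

**Lemma 5.1.** *Suppose that Step 3 starts with a bundle whose gap at some center $x'$ is at most $\delta'$, where $\delta'\ge\delta$. Let $\omega'$ be the volume of $Y$ for that bundle and $(x',\delta')$, and put $A:=\delta'+\|x-x'\|^2$. Then Step 3 ends after at most*

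$$3(n+1)\ln(64A/\delta)+3\ln(\omega'/\omega)$$

*calls, where $\omega$ is the volume of $Y$ for the final bundle and $(x,\delta)$.*

*Proof.* Consider first the initial bundle. Let $q$ be a bundle point attaining $\bar f_{x'}$, and put $E':=\check f_{x'}-\check f_{x'}(q)$ and $E:=\check f_x-\check f_x(q)$. Since $E'\ge-\delta'$, strong convexity at the midpoint of $q$ and $y$ gives $\|y-q\|^2\le4E'(y)+8\delta'$. Hence

$$\begin{aligned}E(y)&=E'(y)-2\langle x-x',y-q\rangle\\&\ge E'(y)-8\|x-x'\|^2-\tfrac18\|y-q\|^2\\&\ge\tfrac12E'(y)-\delta'-8\|x-x'\|^2.\end{aligned}$$

As $\bar f_x\le\check f_x(q)$, the initial gap at $x$ is at most $8A$. Also, the initial set $Y$ lies in $\{E\le\delta\}\subset\{E'\le16A\}$. By convexity of $E'$ and $E'(q)=0$, its volume $\omega_0$ satisfies $\omega_0\le(16A/\delta')^n\omega'\le(16A/\delta)^n\omega'$. The initial body $K$ has volume at most $8A\omega_0$.

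Both $K$ and $Y$ shrink during Step 3. If $f_x(\bar y)\le\bar t$, the new $K$ lies in $\{t\le\bar t\}$. Otherwise the new $K$ is a convex set not containing $(\bar y,\bar t)$. By Lemma 2.5(1), each call multiplies the volume of $K$ by at most $\exp(-1/3)$.

Before any call, the gap $\Delta$ exceeds $\delta$, so $\check f_x\le\min\check f_x+2\Delta$ on $Y$. Contract $Y$ by the factor $1/4$ about the minimizer of $\check f_x$. On the contracted set, $\check f_x\le\bar f_x-\Delta/2$. Thus $\operatorname{vol}K\ge\frac\delta24^{-n}\operatorname{vol}Y$.

By (5.1), the number $J$ of calls is finite. Applying the last inequality before the final call gives

$$J\le1+3\ln(4^n\cdot16A/\delta)+3\ln(\omega_0/\omega).$$

This also holds if $J=0$. Inserting the bound on $\omega_0$ completes the proof. □

**Theorem 5.2.** *Let $n\ge1$, $\kappa\ge2$, $f\in\mathcal F(n,\kappa)$ and $\varepsilon\in(0,1)$. For every oracle, Algorithm 1 satisfies*

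$$T_\varepsilon=O\big(n^2\ln\kappa\,\ln(\kappa/\varepsilon)+n\ln M\big),$$

*with an absolute implied constant.*

*Proof.* We show by induction that $\|\bar x-x^*\|\le r$ at the start of each round. In Step 4, strong convexity of $f_x$ gives $\|p^a-p(x)\|\le\sqrt{2\delta}$, so $\|G^a-G(x)\|\le\gamma$. Put $d:=\|x-x^*\|$. If the round ends, then $d\le\kappa\|G(x)\|\le9\kappa^2\gamma\le r/\kappa$, as required.

If a cut is made, then $2d\ge\|G(x)\|\ge7\kappa\gamma$. It follows that

$$\langle G^a,x-x^*\rangle\ge d^2/\kappa-\gamma d\ge\gamma d,\qquad\|G^a\|\le3d.$$

So no point of $x^*+(\gamma/3)\mathbb B$ is removed. The set $X$ formed in Step 1 contains $x^*$ and has diameter at most $2r$. Its contraction about $x^*$ by the factor $\gamma/(6r)=1/(96\kappa^3)$ therefore survives the round. By Lemma 2.5(1), a round has at most $3n\ln(96\kappa^3)$ cuts.

Accuracy $\varepsilon$ is reached within $\lceil\ln(1/\varepsilon)/\ln\kappa\rceil$ rounds, and hence within $O(n\ln(\kappa/\varepsilon))$ executions of Step 3. Apply Lemma 5.1 to each execution after the first, taking $(x',\delta')$ from the preceding one. Then $\|x-x'\|\le2r$ and $\delta'\le\kappa^2\delta$, so $A/\delta=O(\kappa^6)$.

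For the first execution, $x=0$, and we take $(x',\delta')=(0,M^2)$. The gap of the initial bundle is at most $M^2/2$, and the corresponding set $Y$ is a ball of radius at most $2M$. Here $A/\delta=O(\kappa^6M^2)$.

The terms $\ln(\omega'/\omega)$ telescope. By (5.1), their sum is $O(n\ln(\kappa M/\varepsilon))$. Adding the bounds of Lemma 5.1 and the calls in Steps 0 and 5 proves the theorem. □

**Corollary 5.3.** *For $n\ge3$ and $\kappa\ge Cn^6$,*

$$\inf_{\text{methods}}\ \sup_{f\in\mathcal F(n,\kappa),\ \text{oracles}}\ \limsup_{\varepsilon\downarrow0}\frac{\mathbb E\,T_\varepsilon}{\ln(1/\varepsilon)}=\Theta(n^2\ln\kappa),$$

*for deterministic and for randomized methods. If the supremum is restricted to convex $f$, the quantity is $O(n)$, uniformly in $\kappa$.*

*Proof.* Theorem 5.2 gives the upper bound. For any method, Theorem 4.3(2) and Fubini's theorem provide one function and oracle on which (4.2) holds almost surely for all small $\varepsilon$. Now use Fatou's lemma and $\kappa^{1/5}/n\ge\kappa^{1/30}$.

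For convex $f$, the center-of-gravity method on $\mathbb B$ finds within $t$ calls a point with $f(x)-f(x^*)\le2M\exp(-t/(3n))$; see [18]. On $\mathbb B$ we also have $f(x)-f(x^*)\ge e_2f(x)-e_2f(x^*)\ge\|x-x^*\|^2/(2\kappa)$. □

**Remark 5.4.** (a) Already in $\mathbb R^3$, the number of calls per digit of accuracy is unbounded as $\kappa\to\infty$. For convex functions it stays bounded.

(b) By Theorem 4.3(3), the semismoothness hypothesis of [21] does not allow a bound smaller than (4.2) that is uniform over the class. We do not claim semismoothness for the single function in Theorem 4.3(2). There is thus no conflict with asymptotic superlinear rates that assume it, or with rates counted in serious steps.

## 6 Conclusions

Local strong convexity of the Moreau envelope makes a weakly convex problem equivalent to a convex one for exact proximal steps, but the equivalence does not extend to a subgradient oracle. For $n\ge3$ and $\kappa\ge Cn^6$, the worst-case asymptotic cost per digit is $\Theta(n^2\ln\kappa)$, compared with $O(n)$ for convex functions. No quasi-Newton procedure, convexification rule or randomization can lower this order on $\mathcal F(n,\kappa)$.

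For $C\ln^5n\le\kappa<Cn^6$, Theorem 4.3 still exceeds the convex bound by a factor of order at least $\min\{\kappa^{1/5},n\}$. We have not determined the exact order throughout that range.
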